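# Fixed-Storage Convergence of the Bordered-Matrix Trust-Region Iteration at m/(m−1) Times the Lanczos Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorensen's fixed-storage method for the trust-region subproblem converges locally and superlinearly when each of its bordered eigenproblems is solved exactly. We give a version that needs no starting neighborhood and no exact eigenpair of a large matrix, and we bound its total cost. It keeps $m\ge2$ vectors and a work vector. For $k\ge2$, chosen during the run, it returns the best feasible point of the $k$-dimensional Krylov space after at most $k+\lfloor (k-2)/(m-1)\rfloor$ matrix-vector products, against about $2k$ for two-pass Lanczos. If the optimally shifted matrix is positive definite, with condition number $\kappa$, the energy-norm error is at most $\sqrt{1+\kappa}$ times that of $k$ conjugate-gradient steps with the optimal shift known in advance. Among methods that start from the gradient and use only products, linear combinations and inner products, the worst-case count is optimal up to one stored vector and one product. All results assume exact arithmetic.

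## 1 Introduction

The trust-region subproblem asks for

$$\min\ \psi(x)\equiv\tfrac12x^TAx+g^Tx\quad\text{subject to }\|x\|\le\Delta, \tag{1.1}$$

where $A$ is real symmetric of order $n$, $g\ne0$, $\Delta>0$, and the norm is Euclidean. It arises in the globalization of Newton's method and in regularization. When $A$ can be factored, the method of Moré and Sorensen [12] applies. Here $A$ is available only through products $Av$, and only a fixed number of $n$-vectors can be kept.

Sorensen [16] designed a method for these conditions. It computes the smallest eigenpair of a bordered matrix $B_\alpha$ and adjusts $\alpha$ by rational interpolation. His main result, Theorem 6.4 in the version cited here, gives superlinear convergence from starting values close to a boundary solution, outside the hard case. It assumes exact eigenpairs and does not bound the number of products. In one set of experiments he found that the whole iteration took, on average, fewer than twice the products of one conjugate-gradient solve.

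Rendl and Wolkowicz [14] gave a dual interpretation of the parameterization. Rojas, Santos and Sorensen [15] incorporated the hard case, and Lampe et al. [11] reused search spaces between eigenproblems. For one-parameter eigenvalue optimization at a simple eigenvalue, Kressner, Lu and Vandereycken [10] obtained local order $1+\sqrt2$. Such orders again count exact eigenproblems. Adachi et al. [1] reduce (1.1) to one generalized eigenproblem of order $2n$.

When products are counted, the standard is the generalized Lanczos method (GLTR) of Gould, Lucidi, Roma and Toint [7], whose convergence is analyzed in [3], [8], [19]. Its $k$th iterate is optimal over a Krylov space. Forming that iterate requires either $k$ stored vectors or a second Lanczos pass, which doubles the cost. Restarting [18] bounds the storage but gives up the optimality. The same choice arises for matrix functions [9]. There the compression method of Casulli and Simunec [4] avoids the second pass, with storage that depends on the accuracy and the spectrum.

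This paper proves a convergence theorem for the bordered-matrix iteration that is global, uses only Ritz pairs, and accounts for every product (Theorem 6.2). We change the interpolant, so this is not a new rate for Sorensen's two-point formula. The iterates become those of GLTR, and the error estimates for them are of a known kind. The new results concern what they cost in fixed storage:

- With $m$ stored vectors, $k+\lfloor(k-2)/(m-1)\rfloor$ products suffice for $k\ge2$, on every problem and without knowing $k$ in advance. We know of no earlier fixed-storage method that guarantees a factor below two for these iterates.
- In the model of Section 7, and for $k>m$, this count is optimal to within one product for reproducing the iterate. Any method that is merely as accurate needs at least $k-2+\lceil k/m\rceil$ products in the worst case (Theorem 7.2).

Two borrowed ideas are used. Evaluating a sum $\sum q_i(A)y_i$ at the cost of a single polynomial is familiar from the block Wiedemann algorithm [5], and cutting a long polynomial into short ones goes back to Paterson and Stockmeyer [13]. The bookkeeping uses minimal polynomial bases [6], updated by a least-degree pivot as in Beckermann and Labahn [2].

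## 2 The Trust-Region Subproblem

We use the standard optimality conditions [12], with the sign convention of [16].

**Lemma 2.1** *A feasible $x_*$ solves (1.1) if and only if there is $\lambda_*\le0$ such that $A_*\equiv A-\lambda_*I$ is positive semidefinite, $A_*x_*=-g$, and $\lambda_*(\Delta-\|x_*\|)=0$.*

Write $\|v\|_*^2=v^TA_*v$. Expanding $\psi$ and using the lemma gives, for every $y$,

$$2\big(\psi(y)-\psi(x_*)\big)=\|y-x_*\|_*^2+\lambda_*(\|y\|^2-\Delta^2). \tag{2.1}$$

The last term is nonnegative when $y$ is feasible.

Let

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix},\qquad \phi(\lambda)=g^T(A-\lambda I)^{-1}g .$$

Suppose that $\lambda$ lies below the spectrum of $A$, and put $x=-(A-\lambda I)^{-1}g$ and $\alpha=\lambda+\phi(\lambda)$. Then $(1,x^T)^T$ is an eigenvector of $B_\alpha$ for $\lambda$. By interlacing, $\lambda$ is the smallest eigenvalue. Moreover $\phi'(\lambda)=\|x\|^2$. The iteration of [16] builds an approximation $\hat\phi$, solves $\hat\phi'(\hat\lambda)=\Delta^2$, and takes $\hat\lambda+\hat\phi(\hat\lambda)$ as the next $\alpha$. We keep this pattern.

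## 3 The Lanczos Process with m Stored Vectors

Put $\beta_0=\|g\|$, $v_0=0$ and $v_1=g/\beta_0$. The Lanczos recurrence

$$\beta_jv_{j+1}=(A-\gamma_jI)v_j-\beta_{j-1}v_{j-1},\qquad \gamma_j=v_j^TAv_j,$$

generates an orthonormal basis $V_k=(v_1,\dots,v_k)$ of $\mathcal K_k=\operatorname{span}\{g,\dots,A^{k-1}g\}$. The matrix $T_k=V_k^TAV_k$ is tridiagonal. As long as no $\beta_j$ vanishes, $v_{j+1}=p_j(A)g$ for a polynomial $p_j$ of degree $j$. With $p_{-1}=0$,

$$\beta_{d+1}p_{d+1}=(z-\gamma_{d+1})p_d-\beta_dp_{d-1},\qquad d\ge0. \tag{3.1}$$

We carry $m\ge2$ vectors $y_1,\dots,y_m$ from one product to the next. One further work vector receives each product. The last two stored vectors are the current Lanczos pair, and the others are sums of earlier Lanczos vectors. The sums will be chosen so that every vector in the Krylov space equals $\sum q_i(A)y_i$ with polynomials $q_i$ of low degree.

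The degree of a column of polynomials is the largest degree of its entries. Its *leading vector* is the coefficient of that power of $z$. A *state of level $d$* consists of vectors $y_i=P_i(A)g$ and columns $b_0,\dots,b_{m-1}$ of $m$ polynomials each, with the following properties. Here $P=(P_1,\dots,P_m)$.

1. $P_m=p_d$, $P_{m-1}=p_{d-1}$, and all of $P_1,\dots,P_{m-1}$ have degree less than $d$.
2. $Pb_0=1$ with $\deg b_0\le d$, and $Pb_i=0$ for $i\ge1$.
3. The degrees $\mu_1,\dots,\mu_{m-1}$ of $b_1,\dots,b_{m-1}$ have sum $d$ and differ by at most one. Their leading vectors $\ell_1,\dots,\ell_{m-1}$ are linearly independent.

The coefficient of $z^{d+\mu_i}$ in $Pb_i$ is zero, so the last entry of $\ell_i$ vanishes. Hence

$$\ell_1,\dots,\ell_{m-1}\ \text{ form a basis of }\ \{\ell\in\mathbb R^m:\ e_m^T\ell=0\}. \tag{3.2}$$

A state of level $0$ is given by $(y_1,\dots,y_m)=(0,\dots,0,v_1)$, $b_0=\beta_0e_m$, and $b_i=e_i$ for $i\ge1$. The polynomials $P_i$ need not be stored.

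**Algorithm 1** (from level $d$ to level $d+1$, given $\gamma_{d+1}$, $\beta_{d+1}>0$ and $v_{d+2}$)

1. Choose $i\ge1$ with $\mu_i$ least. If entry $m-1$ of $\ell_i$ is zero, choose $j\le m-2$ such that entry $j$ of $\ell_i$ is nonzero. In that case set $y_j\leftarrow y_j+y_{m-1}$, and in each of $b_0,\dots,b_{m-1}$ subtract entry $j$ from entry $m-1$.
2. For each $r\notin\{0,i\}$, subtract from $b_r$ the scalar multiple of $z^{\mu_r-\mu_i}b_i$ that makes entry $m-1$ of $\ell_r$ zero.
3. Set $(y_{m-1},y_m)\leftarrow(v_{d+1},v_{d+2})$. In each of $b_0,\dots,b_{m-1}$ replace the last two entries $(f,h)$ by
$$\Big(h+\frac{z-\gamma_{d+1}}{\beta_d}f,\ \ -\frac{\beta_{d+1}}{\beta_d}f\Big).$$

**Lemma 3.1** *Algorithm 1 is well defined and produces a state of level $d+1$.*

**Proof:** By (3.2), the index $j$ exists whenever it is needed. Step 1 preserves every product $Pb_r$, because

$$uP_j+fP_{m-1}=u(P_j+P_{m-1})+(f-u)P_{m-1}.$$

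It multiplies all columns by one invertible constant matrix. Degrees and independence are therefore preserved, and afterwards entry $m-1$ of $\ell_i$ is nonzero.

Step 2 is now possible, since $\mu_r\ge\mu_i$. It subtracts multiples of $\ell_i$ from the other leading vectors. These remain independent, so no degree changes. For $r\notin\{0,i\}$ the last two entries of $\ell_r$ now vanish. Thus the first $m-2$ entries of these $m-2$ vectors form an independent set.

By (3.1),

$$fp_{d-1}+hp_d=\Big(h+\frac{z-\gamma_{d+1}}{\beta_d}f\Big)p_d-\frac{\beta_{d+1}}{\beta_d}f\,p_{d+1}.$$

So Step 3 preserves every $Pb_r$, and it raises no degree by more than one. This proves properties 1 and 2.

For $r\notin\{0,i\}$, both $f$ and $h$ have degree less than $\mu_r$. The degree of $b_r$ therefore stays $\mu_r$, and the first $m-2$ entries of $\ell_r$ are unchanged. For $r=i$ we have $\deg f=\mu_i>\deg h$. The degree of $b_i$ becomes $\mu_i+1$, and its leading vector becomes a nonzero multiple of $e_{m-1}$. The new leading vectors are thus independent. Exactly one degree has increased, by one, and it was a least degree. This proves property 3. □

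**Lemma 3.2** *Consider a state of level $d\ge1$ and put $t=\lceil d/(m-1)\rceil-1$. For every polynomial $Q$ of degree at most $d$ one can compute, without products with $A$, a column $q$ with $Pq=Q$ and $\deg q\le t$.*

**Proof:** Start from $q=Qb_0$. Suppose $l=\deg q>t$. The coefficient of $z^{d+l}$ in $Pq=Q$ vanishes, so the leading vector of $q$ has last entry zero. By (3.2) it equals $\sum c_i\ell_i$ for some scalars $c_i$. Property 3 gives $\max\mu_i=t+1\le l$. Subtracting $\sum c_iz^{l-\mu_i}b_i$ from $q$ lowers its degree and leaves $Pq$ unchanged. Repeat until $\deg q\le t$. □

Horner's rule evaluates $\sum q_i(A)y_i$ with $t$ products and one extra vector. The extra vector can be avoided.

**Lemma 3.3** *If $\deg q\le t$, then $\sum q_i(A)y_i$ can be formed with at most $t$ products by overwriting $y_1,\dots,y_m$.*

**Proof:** For $t=0$ the result is a linear combination. It suffices to lower a degree $t\ge1$ by one, using one product.

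Let $u$ be the leading vector of $q$, numbered so that $u_1\ne0$. Replace $y_1$ by $\sum u_iy_i$, each $q_i$ with $i\ge2$ by $q_i-u_iq_1/u_1$, and then $q_1$ by $q_1/u_1$. The sum is unchanged, and only $q_1$ still has degree $t$.

Suppose some $q_i$ with $i\ge2$ is nonzero. Choose a real $\zeta$ with $q_i(\zeta)\neq0$ and put $c=q_1(\zeta)/q_i(\zeta)$. Then $q_1-cq_i=(z-\zeta)h$ with $\deg h=t-1$, and

$$q_1(A)y_1+q_i(A)y_i=h(A)\,(A-\zeta I)y_1+q_i(A)\,(y_i+cy_1).$$

Store $(A-\zeta I)y_1$ and $y_i+cy_1$ in place of $y_1$ and $y_i$.

Otherwise $q_2=\dots=q_m=0$. Write $q_1=zh+q_1(0)$ and store $Ay_1$ and $y_1$ in place of $y_1$ and $y_2$. In both cases the new coefficients have degree at most $t-1$. □

## 4 Adjusting Alpha

The Lanczos process for $B_\alpha$, started at the first coordinate vector, produces the basis $\operatorname{diag}(1,V_k)$ and the projected matrix

$$\begin{pmatrix}\alpha&\beta_0e_1^T\\ \beta_0e_1&T_k\end{pmatrix}. \tag{4.1}$$

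Only one entry depends on $\alpha$. A single Lanczos run therefore serves all values of $\alpha$, and the parameter can be readjusted after every product. As the approximation to $\phi$ we take

$$\phi_k(\lambda)=\beta_0^2\,e_1^T(T_k-\lambda I)^{-1}e_1 .$$

The off-diagonal entries of $T_k$ are nonzero, so no eigenvector of $T_k$ is orthogonal to $e_1$. Hence $\phi_k'$ increases from $0$ to $\infty$ on the interval below the spectrum of $T_k$.

**Algorithm 2**

Start from the state of level $0$. For $k=1,2,\dots$

1. Compute $Av_k$, $\gamma_k$ and $\beta_k$.
2. If $T_k$ is positive definite and $\phi_k'(0)\le\Delta^2$, put $\lambda_k=0$. Otherwise let $\lambda_k$ be the root of $\phi_k'(\lambda)=\Delta^2$ below the spectrum of $T_k$.
3. Put $\alpha_k=\lambda_k+\phi_k(\lambda_k)$ and $w_k=-\beta_0(T_k-\lambda_kI)^{-1}e_1$.
4. If $\beta_k=0$ or the user's stopping test holds, form $x_k=V_kw_k$ and stop. To form it, apply Lemmas 3.2 and 3.3 to $Q=\sum_{j=1}^k(e_j^Tw_k)p_{j-1}$. For $k=1$, simply scale $v_1$.
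5. Otherwise apply Algorithm 1.

We write $x_k=V_kw_k$ whether or not this vector is formed. If $\beta_k=0$, all later iterates are understood to equal $x_k$.

**Lemma 4.1** *The pair $\lambda_k$, $(1,x_k^T)^T$ is the smallest Ritz pair of $B_{\alpha_k}$ in the basis $\operatorname{diag}(1,V_k)$, with residual norm $\beta_k|e_k^Tw_k|$. The vector $x_k$ minimizes $\psi$ over the feasible points of $\mathcal K_k$.*

**Proof:** Apply the discussion of Section 2 to (4.1). The residual follows from $AV_k=V_kT_k+\beta_kv_{k+1}e_k^T$. Step 2 ensures $\lambda_k\le0$, so $w_k$ and $\lambda_k$ satisfy Lemma 2.1 for the data $T_k$, $\beta_0e_1$, $\Delta$. □

Step 2 is a scalar problem and uses no products with $A$. We regard it as solved exactly. Step 4 would cost the same for any approximation to $w_k$.

## 5 The Hard Case

The error estimates below assume that $A_*$ is positive definite. If it is singular, then $A_*x_*=-g$ shows that $g$ is orthogonal to the lowest eigenspace of $A$. The Krylov spaces never reach that eigenspace, and the iterates may fail to approach a solution. For the same reason, a small residual alone does not certify global optimality. The usual remedy is a random perturbation.

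**Lemma 5.1** *Let $\tilde g=g+\sigma u$, where $\sigma>0$ and $u$ is uniform in the unit ball. With probability one, the optimally shifted matrix of the perturbed problem is positive definite. If $\tilde\psi$ is the perturbed objective and $\tilde x_*$ its minimizer, then every feasible $x$ satisfies*

$$\psi(x)-\psi(x_*)\le\tilde\psi(x)-\tilde\psi(\tilde x_*)+2\sigma\Delta .$$

**Proof:** Almost surely $\tilde g$ is not orthogonal to the lowest eigenspace. The inequality follows from $|\psi-\tilde\psi|\le\sigma\Delta$ on the feasible set. □

Carmon and Duchi [3] give gap-independent rates for Krylov minimizers with a randomly perturbed gradient. By Lemma 4.1, Algorithm 2 produces such minimizers.

## 6 Convergence and Cost

Suppose $A_*$ is positive definite, with smallest eigenvalue $s$ and condition number $\kappa$. Let $c_k$ be the $k$th conjugate-gradient iterate for $A_*x=-g$, started from zero. It is the $A_*$-orthogonal projection of $x_*$ on $\mathcal K_k$. Define

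$$\epsilon_k=\min_{\deg\pi\le k,\ \pi(0)=1}\ \ \max_{z\in\operatorname{spec}A_*}|\pi(z)| .$$

The projection property gives $\|c_k-x_*\|_*\le\epsilon_k\|x_*\|_*$. The next comparison is in the spirit of [3], [19].

**Lemma 6.1** *If $A_*$ is positive definite, then*

$$\|x_k-x_*\|_*^2\le2\big(\psi(x_k)-\psi(x_*)\big)\le(1+\kappa)\|c_k-x_*\|_*^2,$$

$$|\lambda_k-\lambda_*|\,\|x_k\|\le\|A_*\|^{1/2}\|x_k-x_*\|_* .$$

**Proof:** The first inequality follows from (2.1). Since $g^TA_*x_*=-\|g\|^2\ne0$, the projection $c_k$ is nonzero. The vector $y=(\|x_*\|/\|c_k\|)c_k$ is feasible, lies in $\mathcal K_k$, and makes the last term of (2.1) vanish. By Lemma 4.1 and orthogonality,

$$2\big(\psi(x_k)-\psi(x_*)\big)\le\|y-x_*\|_*^2=\|c_k-x_*\|_*^2+\|y-c_k\|_*^2 .$$

Also

$$\|y-c_k\|_*^2\le\|A_*\|\big(\|x_*\|-\|c_k\|\big)^2\le\|A_*\|\,\|x_*-c_k\|^2\le\kappa\|c_k-x_*\|_*^2 .$$

Finally, $(A-\lambda_kI)x_k+g$ is orthogonal to $x_k$. Therefore $(\lambda_k-\lambda_*)\|x_k\|^2=x_k^TA_*(x_k-x_*)$, and the Cauchy–Schwarz inequality gives the last claim. □

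The main result can now be stated.

**Theorem 6.2** *Let $m\ge2$, and run Algorithm 2 in exact arithmetic on any problem (1.1).*

*(a) If it stops at step $k\ge2$, it returns $x_k$ after at most*

$$N_m(k)=k+\Big\lfloor\frac{k-2}{m-1}\Big\rfloor<\frac{m}{m-1}\,k$$

*products with $A$. It stores $m$ vectors, one work vector and $O(m(k+m))$ scalars.*

*(b) Suppose another method, with any amount of storage, builds a feasible vector $y$ from $g$ by linear combinations and $N$ products with $A$. Then $\psi(x_{N+1})\le\psi(y)$, and $x_{N+1}$ costs at most $1+Nm/(m-1)$ products.*

*(c) If $A_*$ is positive definite, then $x_k\to x_*$ and $\lambda_k\to\lambda_*$, and for every $k\ge1$*

$$\|x_k-x_*\|_*\le\sqrt{1+\kappa}\,\|c_k-x_*\|_*\le\sqrt{1+\kappa}\;\epsilon_k\,\|x_*\|_* .$$

*Here $\epsilon_{2k}\le\epsilon_k^2$ and*

$$\epsilon_k\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k,\qquad \epsilon_k\le\prod_{i=1}^k\frac{2|\delta_{(i)}-c|}{s}\quad(k\le n), \tag{6.1}$$

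*where $c$ is any real number and $\delta_{(1)},\delta_{(2)},\dots$ are the eigenvalues of $A$ in order of decreasing distance from $c$.*

**Proof:** (a) Step 1 has used $k$ products. By Lemma 3.1, Step 4 finds a state of level $d=k-1$, and $\deg Q\le d$. Lemmas 3.2 and 3.3 use at most

$$\Big\lceil\frac{k-1}{m-1}\Big\rceil-1=\Big\lfloor\frac{k-2}{m-1}\Big\rfloor$$

further products. The columns $b_1,\dots,b_{m-1}$ have $m(d+m-1)$ coefficients in all. The columns $b_0$ and $q$ have degree at most $2d$. The matrix $T_k$, the vector $w_k$, and the computation of $Q$ from (3.1) need $O(k)$ scalars.

(b) Such a $y$ lies in $\mathcal K_{N+1}$. Apply Lemma 4.1 and part (a).

(c) The error bound is Lemma 6.1. Squaring a polynomial gives $\epsilon_{2k}\le\epsilon_k^2$. The first bound in (6.1) is the Chebyshev bound. The second is the classical superlinear estimate for conjugate gradients (cf. [17]). To obtain it, take

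$$\pi(z)=\prod_{i\le k}\Big(1-\frac{z}{\delta_{(i)}-\lambda_*}\Big).$$

This polynomial vanishes at $\delta_{(j)}-\lambda_*$ for $j\le k$. For $j>k$, its $i$th factor there has modulus at most $|\delta_{(i)}-\delta_{(j)}|/s\le2|\delta_{(i)}-c|/s$. Convergence of $\lambda_k$ follows from Lemma 6.1 and $x_*\ne0$. □

We compare this with Theorem 6.4 of [16]. No neighborhood or safeguard appears, and interior solutions are included. If an outer iteration is taken to double the number of Lanczos steps, the error bound gives R-quadratic convergence from the outset. An order per outer iteration depends on how work is grouped, however, so the bounds per product are the more informative ones.

The second bound in (6.1) is superlinear in the number of *products* whenever the eigenvalues cluster at one point. It is uniform in $n$ for discretizations of $cI$ plus a compact operator, provided the $|\delta_{(i)}-c|$ tend to zero uniformly and $s$ stays away from zero.

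Part (b) covers Sorensen's iteration with any rule for $\alpha$ and any restarting scheme. The only condition is that each eigenvalue calculation starts from the first coordinate vector or from previously computed vectors. Parts (a) and (c) also give a rigorous counterpart of his comparison with conjugate gradients. With nine vectors, including the work vector, the ratio of products is below $8/7$, at the price of a factor $\sqrt{1+\kappa}$ in the error.

## 7 A Lower Bound

An *$m$-vector method* initially holds $g$ and $m-1$ zero vectors. In each step it multiplies a linear combination of its vectors by $A$. It learns all inner products among the resulting $m+1$ vectors and retains $m$ linear combinations of them. Its output is a linear combination of the retained vectors.

The method may store any number of scalars, compute with them freely, and choose its coefficients at random. It has no access to coordinates and no other starting vector. If it keeps $g$, then $g$ counts among the $m$ vectors. Algorithm 2 is such a method.

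We construct problems that are indistinguishable for $k-1$ steps but whose solutions span $k$ dimensions. For $k\ge3$, let $T(\tau)$ be the tridiagonal matrix of order $k$ with off-diagonal entries one and diagonal $(0,\dots,0,\tau)$. Let $x(\tau)$ solve (1.1) for $T(\tau)$, $g=2e_1$ and $\Delta=1$.

**Lemma 7.1** *There are $2k$ values of $\tau$ such that any $k$ of the corresponding vectors $x(\tau)$ are linearly independent.*

**Proof:** The matrix $T(\tau)$ is indefinite, and none of its eigenvectors is orthogonal to $e_1$. Thus $x(\tau)$ is unique, has norm one, and has a multiplier $\lambda(\tau)$ strictly below the spectrum. By the implicit function theorem, $x$ and $\lambda$ are real analytic in $\tau$. Since $\lambda(\tau)<\tau$, the multiplier takes infinitely many values.

Let $T_0$ be the leading block of order $k-1$. The first $k-1$ stationarity equations give $x=a(\lambda)+(e_k^Tx)\,b(\lambda)$, where

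$$a(\lambda)=\begin{pmatrix}-2(T_0-\lambda I)^{-1}e_1\\0\end{pmatrix},\qquad b(\lambda)=\begin{pmatrix}-(T_0-\lambda I)^{-1}e_{k-1}\\1\end{pmatrix}.$$

Suppose $u^Tx(\tau)=0$ for all $\tau$, with $u\ne0$. Entry $j$ of $b(\lambda)$ is asymptotic to $\lambda^{j-k}$ at infinity, so $u^Tb$ is not the zero function. The rational vector function

$$X=a-\frac{u^Ta}{u^Tb}\,b$$

then agrees with $x(\tau)$ at infinitely many values $\lambda=\lambda(\tau)$. Consequently $X^TX=1$ and $-\lambda X_1+X_2=-2$ hold as identities of rational functions. At a real $\lambda\in(-1,1)$ that is not a pole, they imply $2\le\sqrt{1+\lambda^2}$, a contradiction.

Every hyperplane through the origin therefore contains $x(\tau)$ only for isolated values of $\tau$. Choose the $2k$ values one at a time, avoiding the finitely many subspaces spanned by at most $k-1$ earlier vectors. □

**Theorem 7.2** *Let $k>m\ge2$. There is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $2k$ problems of order $2k$, each with a boundary solution, with $A_*$ positive definite, and with $\|x_k-x_*\|\le\varepsilon$, such that:*

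*(a) An $m$-vector method that returns $x_k$ on each of them with probability at least $1/2$ must be allowed at least $N_m(k)-1$ products.*

*(b) An $m$-vector method that returns a point within $\varepsilon_0$ of $x_*$ on each of them with probability at least $1/2$ must be allowed at least $k-2+\lceil k/m\rceil$ products.*

**Proof:** Let $J$ be the tridiagonal matrix of order $k$ with diagonal entries three and off-diagonal entries one, so that $J\succeq I$. For the values of $\tau$ in Lemma 7.1 and for $L\ge1$, take

$$A=\begin{pmatrix}T(\tau)&e_ke_1^T\\ e_1e_k^T&LJ\end{pmatrix},\qquad g=2e_1,\qquad\Delta=1 .$$

The matrix $A$ is indefinite and tridiagonal with nonzero off-diagonal entries. Hence the solution is on the boundary and $A_*$ is positive definite. The Lanczos vectors are the coordinate vectors, so $x_k=(x(\tau)^T,0)^T$.

Since $\psi(x_*)\le0$ and $\|x_*\|=1$, the second block of $x_*$ is $O(L^{-1/2})$. The inequality $\psi(x_*)\le\psi(x_k)$ then shows that every limit point of the first block, as $L\to\infty$, solves the problem for $T(\tau)$. Thus $x_*\to x_k$.

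Measure polynomials by the Euclidean norm $|\cdot|$ of their coefficients. The Lanczos polynomials $p_0,\dots,p_{k-1}$ do not depend on $\tau$ or $L$. The others satisfy

$$p_k=(z-\tau)p_{k-1}-p_{k-2},\qquad p_{k+1}=(z/L-3)p_k-p_{k-1}/L,$$

and $p_{j+1}=(z/L-3)p_j-p_{j-1}$ for $k<j\le2k-2$. Their norms are bounded independently of $L$. Every $y\in\mathbb R^{2k}$ equals $Q(A)g$ for a unique polynomial $Q$ of degree less than $2k$, and

$$|Q|\le C\|y\| \tag{7.1}$$

with $C$ independent of $L$ and of the chosen $\tau$.

Let $Q_\tau$ be the polynomial of $x_k$. It has degree less than $k$ and does not depend on $L$. By Lemma 7.1 there is $\sigma>0$ such that the coefficient matrix of any $k$ of the $Q_\tau$ has smallest singular value at least $\sigma$. Put $\varepsilon_0=\sigma/(4C\sqrt k)$, and take $L$ so large that $\|x_k-x_*\|\le\varepsilon$ for all $2k$ problems.

Fix the random choices of a method that uses at most $N=k-1+t$ products, where $0\le t\le k$. Each stored vector is a polynomial in $A$ applied to $g$. Consider the first moment at which one of these polynomials has degree $k-1$. Until then, only vectors in $\operatorname{span}\{e_1,\dots,e_{k-1}\}$ have been multiplied by $A$. The computation up to that moment is therefore independent of $\tau$.

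If this moment never occurs, let $\mathcal V$ be the space of polynomials of degree at most $k-2$. Otherwise at least $k-1$ products have been used and at most $t$ remain. If $P_1,\dots,P_m$ are the polynomials stored at that moment, let

$$\mathcal V=\Big\{\sum q_iP_i:\ \deg q_i\le t\Big\},\qquad\text{so that}\quad\dim\mathcal V\le m(t+1).$$

In both cases $\mathcal V$ is independent of $\tau$, consists of polynomials of degree less than $2k$, and contains the polynomial of the output.

(a) Take $t=\lceil(k-1)/(m-1)\rceil-2$. Then $N=N_m(k)-2$ and $m(t+1)<k+t$. If the method returns $x_k$ on $k$ of the problems, then $\mathcal V$ contains all polynomials of degree less than $k$. This excludes the first case. In the second case some $P_i$ has degree $k-1$, and $\mathcal V$ also contains $zP_i,\dots,z^tP_i$. Hence $\dim\mathcal V\ge k+t$, a contradiction.

(b) Take $t=\lceil k/m\rceil-2$. Then $N=k-3+\lceil k/m\rceil$, and $\dim\mathcal V<k$ in both cases. An output within $\varepsilon_0$ of $x_*$ is within $2\varepsilon_0$ of $x_k$. By (7.1), $Q_\tau$ is then within $\sigma/(2\sqrt k)$ of $\mathcal V$. If this happened for $k$ problems, their coefficient matrix would be within $\sigma/2$ of a matrix of rank less than $k$. That contradicts the choice of $\sigma$.

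In both parts the method succeeds on at most $k-1$ of the $2k$ problems. Averaging over its random choices gives a problem on which the probability of success is below $1/2$. □

## 8 Conclusions

The bordered-matrix iteration can be run in fixed storage, without exact eigenpairs or a good starting value, at less than $m/(m-1)$ times the cost of one Lanczos run. It converges whenever $A_*$ is positive definite. Since

$$N_{m+1}(k)\le k-1+\lceil k/m\rceil,$$

Algorithm 2 with one extra vector comes within one product of the lower bound for all $m$-vector methods. Section 3 uses nothing specific to (1.1), so the same saving applies to any Lanczos approximation of a vector $f(A)g$.

The lower bound is a worst-case statement in the model of Section 7, and its examples have large norm. For approximate solutions it leaves the best asymptotic factor between $1+1/m$ and $1+1/(m-1)$. We have made no numerical tests and claim no stability result. The polynomial representations of Section 3 may be ill conditioned, and whether the same counts can be attained in floating-point arithmetic remains open.
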